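# Data-Rate Limits for Networked Switched Systems Under Time-Averaged DoS Attack: The Cost of Switching and of a Missing Return Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the data rate needed to drive a noise-free switched linear system to the origin under denial-of-service (DoS) attack. The modes are controllable, switching occurs at sampling instants subject to a dwell time, and mode information is not charged to the rate. Attack frequency and duration are bounded on average from the initial time, so that a fraction $\delta$ of the packets can be lost. The familiar rate is $h/(1-\delta)$, where $h$ is the entropy of the plant. We show that it fails in two ways and give an exact law for each.

First, if the modes are revealed only as they occur, the threshold is the logarithm of an explicit joint spectral radius. In dimension $n$ it can exceed $h/(1-\delta)$ by the factor $1+(n-1)\delta$, however long the dwell time is. An encoder that measures the state needs no acknowledgments to attain it.

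Second, suppose that the encoder receives no feedback at all, as in remote estimation or tracking. If the plant is non-switched, or its switching signal is announced in advance, the threshold is $h/\rho$, where $\rho(1-\ln\rho)=1-\delta$. Here both ends may share a random key and fail with arbitrarily small probability. For unannounced switching without feedback we obtain two-sided bounds. They show that losing feedback strictly raises the threshold whenever $h>0$.

## I. Introduction

A linear plant can be stabilized over a digital link when the number $R$ of bits per sample exceeds its entropy $h$, the sum of the logarithms of the moduli of its unstable eigenvalues [1], [2]. A DoS attacker removes some of these bits. De Persis and Tesi [3] described the attacker by a frequency $1/\tau_D$ and a duration ratio $1/T$. With sampling period $\tau_s$, the fraction of lost packets is then at most $\delta=1/T+\tau_s/\tau_D$.

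Feng et al. [4] showed that, with acknowledgment (ACK) signals, it suffices to divide the rate of each unstable coordinate by $1-\delta$. Up to rounding, this is the product law
$$R(1-\delta)>h. \tag{1}$$
Wakaiki et al. [5] and Liu et al. [6] treated output quantization under the time-averaged form of the attack model, which constrains only the intervals that start at time zero.

For switched systems, stabilizing quantizers were designed in [7], [8]. Berger and Jungers [9] identified the attack-free rate for state observation with a worst-case entropy $h$, the logarithm of a joint spectral radius of exterior powers.

Zhao, Zuo, Wang, Zhang and Shi [10] combined switching, quantization and DoS attack, with and without ACK. Their conditions are sufficient ones, and they couple the quantization level, the dwell time and the attack parameters. For networks without ACK they found average constraints unsuitable and bounded every attack period and every sleeping period separately. Their work raises two questions. How much of the coupling between switching and DoS is unavoidable? What does it really cost not to know which packets arrived?

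One might expect (1), with the entropy of [9], to answer both. Under time-averaged attacks it does not. The contributions below assume noise-free controllable modes, switching at sampling instants, and free mode information.

1) We find the exact threshold when the modes are revealed as they occur (Theorem 1). The attacker can save its budget for a blackout whose length is proportional to the elapsed time. The controller must therefore hold a reserve of precision in every direction that a future mode could amplify. Even stable eigenvalues can cost bits, and a long dwell time does not remove the effect.

2) We find the exact threshold for a link with no return path, for non-switched plants and for announced switching, allowing a shared random key (Theorem 2). The product law becomes
$$\delta<1-\frac hR-\frac hR\ln\frac Rh\qquad(R>h>0). \tag{2}$$
The converse holds for arbitrary nonlinear codes and every alphabet size.

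3) For revealed switching without a return path we give upper and lower bounds (Theorem 3). The rate is strictly larger than in Theorem 1 whenever $h>0$. Its exact value in this case remains open in general.

Several ingredients come from earlier work. Signalling to the encoder through the plant appears in [11], and detecting an attack from a zero input appears in [6]. The stability proof for our quantizer follows the max-weight argument of [12].

Estimation without feedback under sliding-window erasures was studied in [13]. Dividing packets among messages with different deadlines goes back to priority encoding [14]. It was proved optimal for a fixed number of erasures in [15] and for fixed delays in [16], whose converse also tracks a conditional entropy from one deadline to the next.

The closest coding result is that of Efremenko and Zamir [17]. They showed that binary codes protecting every prefix against a small fraction $\delta$ of errors lose a rate of order $\sqrt\delta$, up to a doubly logarithmic factor. Formula (2) is an exact law, for every $\delta$, for keyed codes under DoS erasures.

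*Notation.* Logarithms $\log$ have base 2, and $a^+=\max\{a,0\}$. Norms are Euclidean. $H$ is Shannon entropy. $C$ and $c$ denote positive constants that may change from line to line. For a matrix $X$ with singular values $\varsigma_i$ and exterior powers $\wedge^jX$,
$$\varphi(X)=\sum_i(\log\varsigma_i)^+=\max_{0\le j\le n}\log\|\wedge^jX\|.$$
In particular, $\varphi(XY)\le\varphi(X)+\varphi(Y)$.

## II. Problem Formulation

Consider the switched system
$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(t)\in\mathbb R^n,$$
with finitely many modes. It is sampled at $t_k=k\tau_s$, and $[t_k,t_{k+1})$ is called slot $k$.

### A. Plant and Controller

**Assumption 1 (Plant).** Every pair $(A_p,B_p)$ is controllable, and $|x(0)|\le1$. Switches occur only at sampling instants, and consecutive switches are at least $D\ge1$ slots apart.

Like the active controller of [10], our controller may vary its input within a slot. With $F_p=e^{A_p\tau_s}$,
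$$x_{k+1}=F_{\sigma_k}x_k+v_k .$$
A controller that knows $\sigma_k$ can realize any $v_k\in\mathbb R^n$ by the minimum-energy input. Then $|x(t)|\le C(|x_k|+|x_{k+1}|)$ in slot $k$, so it is enough to bound the samples.

Switching is **revealed** if both ends know $\sigma_0,\dots,\sigma_k$ in slot $k$. It is **announced** if both know the whole signal from the start. The two notions coincide for a non-switched plant.

### B. DoS Attack

Each attack is a single instant or a half-open interval. Let $N_a(t)$ be the number of attacks that start in $[0,t)$, and let $|\Xi(t)|$ be the time under attack in $[0,t)$.

**Assumption 2 (Time-averaged DoS).** There are known constants $n_0,\kappa\ge0$ and finite $\tau_D,T>0$ such that
$$N_a(t)\le n_0+\frac t{\tau_D},\qquad|\Xi(t)|\le\kappa+\frac tT\qquad(t\ge0),$$
and $\delta=1/T+\tau_s/\tau_D<1$.

The packet sent at $t_k$ is lost if $t_k$ is under attack. Put $s_k=0$ in that case and $s_k=1$ otherwise. An attack of length $\tau$ contains at most $\tau/\tau_s+1$ sampling instants. Hence the number $d_k$ of losses before slot $k$ satisfies
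$$d_k\le\delta k+\bar\kappa,\qquad\bar\kappa=n_0+\kappa/\tau_s. \tag{3}$$

**Remark 1.** Assumption 2 is the continuous-time form of the model in [5], [6]. In [3], [4], [10] the inequalities are imposed on every interval. Our sufficiency results cover that smaller class of attacks. Our necessity results use long blackouts and do not apply to it.

### C. Quantizer and Networks

In each slot the encoder sends one of $M\ge2$ symbols, and $R=\log M$. The controller knows which packets were lost and receives the others. Besides the mode information, the encoder knows the following in slot $k$.

- *Network i (with ACK):* $x_0,\dots,x_k$ and $s_0,\dots,s_{k-1}$.
- *Network ii (without ACK):* $x_0,\dots,x_k$.
- *Network iii (no return path):* only $x_0$, and hence the uncontrolled motion of the plant.

Networks i and ii are those of [10]. Network iii describes tracking with the encoder located at a free-running leader, where $x$ is the tracking error. It equally describes remote estimation of an autonomous system, where $x$ is the estimation error.

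A *scheme* consists of measurable encoding and control maps with unrestricted memory. Both ends may use a common random key $\mathcal K$, independent of the initial state, the switching signal and the attack.

### D. Main Objective

**Definition 1.** The rate $R=\log M$ is *sufficient* if, for every $\varepsilon>0$, there are a scheme and constants $C,\gamma>0$ such that
$$\Pr\{|x(t)|\le Ce^{-\gamma t}\text{ for all }t\ge0\}\ge1-\varepsilon$$
for every admissible initial state, switching signal and attack. A number $R^*$ is the *threshold* if every rate above it is sufficient and no rate below it is.

Our aim is to prove the entries of Table I. The function $\Psi$ is defined in Section III, with $h=\Psi(0)$. For $0\le\eta<1$, the number $\rho(\eta)\in(0,1]$ is the unique solution of
$$\rho(1-\ln\rho)=1-\eta .$$

**Table I. Thresholds**

| | Announced switching | Revealed switching |
|---|---|---|
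| Networks i and ii | $h/(1-\delta)$ | $\Psi\big(\delta/(1-\delta)\big)$ |
| Network iii | $h/\rho(\delta)$ | bounds in Theorem 3 |

## III. The Rate Function

### A. Growth Exponents

For a word $w=p_1\cdots p_k$ of modes, write $|w|=k$ and $F_w=F_{p_k}\cdots F_{p_1}$. Let $\mathcal W_k$ be the set of words of length $k$ that occur in admissible switching signals. Each of them is also the beginning of such a signal.

Call a word *complete* if each of its runs has length at least $D$. The empty word is complete, and so is any concatenation of complete words. Every word in $\mathcal W_k$ becomes complete after fewer than $D$ letters are deleted at each end. Define
$$|v|_\ell=\max\{|F_wv|:\ w\text{ complete},\ |w|\le\ell\},\qquad\chi(v)=\limsup_{\ell\to\infty}\frac{\log|v|_\ell}{\ell}.$$
Each $|\cdot|_\ell$ is a norm, and $|v|_\ell\ge|v|$. Deleting the last letter or the last run of a complete word shows that $|v|_{\ell+1}\le C|v|_\ell$.

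Let $\mathcal A$ be the unital algebra generated by the $F_p$. The matrices $F_w$ with $w$ complete span an algebra containing $F_p^j$ for all $j\ge D$. Since $F_p^{-1}$ is a polynomial in $F_p$, this algebra is $\mathcal A$. Expanding in a basis of such matrices gives
$$|av|_\ell\le C\|a\|\,|v|_\ell\qquad(a\in\mathcal A), \tag{4}$$
with $C$ independent of $\ell$.

It follows that each set $\{0\}\cup\{v:\chi(v)\le\lambda\}$ is a subspace invariant under all modes. Thus $\chi$ takes finitely many values $0\le\lambda_1<\dots<\lambda_r$ on nonzero vectors. They define an invariant flag
$$\{0\}=V_0\subset V_1\subset\dots\subset V_r=\mathbb R^n .$$
Use orthonormal coordinates adapted to this flag. Then every $F_p$ is block upper triangular. Let $\bar F_p$ be its block diagonal part, and put
$$\Lambda=\operatorname{diag}(2^{\lambda_1}I,\dots,2^{\lambda_r}I).$$
Uniformly over $w\in\mathcal W_k$,
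$$\|F_w|_{V_i}\|\le2^{\lambda_ik+o(k)}. \tag{5}$$

We also use the standard fact that products of block triangular matrices grow at the largest exponential rate of their diagonal blocks [18]. It holds under a dwell time too: an off-diagonal block is a sum of polynomially many terms, each built from diagonal blocks along subwords and boundedly many other factors.

The next lemma says that the switching signal can realize all the exponents $\lambda_i$ against any prescribed error vector.

**Lemma 1 (Worst-case growth).** Uniformly in $v$,
$$|\Lambda^\ell v|\le2^{o(\ell)}|v|_\ell .$$

*Proof.* We first prove a claim for any finite family of invertible maps on a Euclidean space $X$. Let $\lambda>0$, suppose that $\chi\le\lambda$ on $X$, and let $V=\{0\}\cup\{\chi<\lambda\}$. Then, uniformly in $v$,
$$2^{\lambda\ell}\operatorname{dist}(v,V)\le2^{o(\ell)}|v|_\ell. \tag{6}$$

We use induction on $\dim X$ and may assume that $V\ne X$. Let $S$ be a minimal nonzero invariant subspace. Let $X'\supset S$ consist of the vectors whose class in $X/S$ is zero or has exponent below $\lambda$.

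*Case 1: $X'\ne X$.* Write $v=v'+v''$ with $v'\in X'$ and $v''\perp X'$. The induction hypothesis on $X/S$ gives $2^{\lambda\ell}|v''|\le2^{o(\ell)}|v|_\ell$. Since $|v''|_\ell\le2^{\lambda\ell+o(\ell)}|v''|$, we obtain $|v'|_\ell\le2^{o(\ell)}|v|_\ell$. The induction hypothesis on $X'$ now bounds $\operatorname{dist}(v',V)$, and (6) follows.

*Case 2: $X'=X$.* Products on $X/S$ grow at a rate below $\lambda$. Since $V\ne X$, products on $S$ grow at rate $\lambda$.

Put $a_\ell=\max\{|y|_\ell:y\in S,\ |y|=1\}$. Cutting a complete word in two gives $a_{k+\ell}\le Ca_ka_\ell$. By Fekete's lemma, $a_\ell\ge c2^{\lambda\ell}$.

By minimality, $\mathcal Ay=S$ for every unit vector $y\in S$. By compactness, every unit vector of $S$ equals $ay$ for some $a\in\mathcal A$ with $\|a\|\le C$, uniformly in $y$. Hence (4) gives
$$|y|_\ell\ge c2^{\lambda\ell}|y|\qquad(y\in S).$$

Let $b_1,\dots,b_q$ be a basis of $\{a\in\mathcal A:aX\subset S\}$, and let $\mathcal N=\bigcap_j\ker b_j$. For $v\in\mathcal N$, the vector $av$ is a linear function of the map that $a$ induces on $X/S$. Therefore $\mathcal N\subset V$. For every $v$, (4) now yields
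$$|v|_\ell\ge c\max_j|b_jv|_\ell\ge c2^{\lambda\ell}\max_j|b_jv|\ge c2^{\lambda\ell}\operatorname{dist}(v,\mathcal N).$$
This proves (6).

To finish, write $v=v_1+\dots+v_r$ in the adapted coordinates. By (6), $2^{\lambda_r\ell}|v_r|\le2^{o(\ell)}|v|_\ell$. By (5), $|v-v_r|_\ell\le2^{o(\ell)}|v|_\ell$. Repeat the argument in $V_{r-1},\dots,V_1$. A level with $\lambda_1=0$ needs only $|v|\le|v|_\ell$. ∎

### B. Definition and Properties

For $\theta\ge0$, define
$$\Psi(\theta)=\lim_{k\to\infty}\frac1k\max_{w\in\mathcal W_k}\varphi(\Lambda^{\theta k}\bar F_w),\qquad h=\Psi(0). \tag{7}$$
The maximum is subadditive in $k$, because $\Lambda$ commutes with every $\bar F_p$. So the limit exists, and the maximum is at least $k\Psi(\theta)$ for every $k$.

The number $2^{\Psi(\theta)}$ is the joint spectral radius, under the dwell time, of the matrices $\Lambda^\theta\bar F_p$ acting on the full exterior algebra. The number $h$ is the dwell-time version of the entropy in [9].

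**Lemma 2 (Rate function).**

(a) $\Psi$ is Lipschitz, and $(1+\theta)h\le\Psi(\theta)\le(1+n\theta)h$.

(b) For a non-switched plant, $h$ is the entropy of [1], [2], and $\Psi(\theta)=(1+\theta)h$.

(c) Suppose that the $F_p$ have no nontrivial common invariant subspace. Let $h_j=\lim_kk^{-1}\max_{w\in\mathcal W_k}\log\|\wedge^jF_w\|$, with $h_0=0$. Then
$$\Psi(\theta)=\max_{0\le j\le n}\big(h_j+j\theta h_1^+\big).$$
Let $\mu_{p,j}$ be the logarithms of the moduli of the eigenvalues of $F_p$, and let $\mu=\max_{p,j}\mu_{p,j}^+$. For every $D$,
$$\Psi(\theta)\ge\max_p\sum_{j=1}^n(\mu_{p,j}+\theta\mu)^+, \tag{8}$$
and $\Psi(\theta)$ tends to the right-hand side as $D\to\infty$.

*Proof.* (a) Raising $\theta$ by $t$ raises $\varphi(\Lambda^{\theta k}\bar F_w)$ by an amount between $0$ and $tkn\lambda_r$. The fact about triangular products gives $\lambda_r\le h$. This proves the Lipschitz property and the upper bound. By (5), a singular value $\varsigma$ of the $i$th block of $\bar F_w$ satisfies
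$$(\log\varsigma+\theta\lambda_ik)^+\ge(1+\theta)(\log\varsigma)^+-o(k).$$
Summing gives the lower bound.

(b) Here $V_i$ is the sum of the real generalized eigenspaces for eigenvalues of modulus at most $2^{\lambda_i}$. The formula follows by taking powers of each block.

(c) The flag has one level, so $\Lambda=2^{h_1^+}I$. This gives the first formula. Let $m_j$ be the largest sum of $j$ of the numbers $\mu_{p,\cdot}$ belonging to one mode. Constant words show that $h_j\ge m_j$. Conversely, for each $\epsilon>0$, a run of length $l$ contributes at most $C_\epsilon2^{(m_j+\epsilon)l}$ to the norm of $\wedge^jF_w$. A word of length $k$ has at most $k/D+2$ runs. Hence $h_j\to m_j$ as $D\to\infty$. ∎

## IV. Quantized Control With a Return Path

**Theorem 1 (Revealed switching).** Under Assumptions 1 and 2, with revealed switching, the threshold on Networks i and ii is
$$R^*=\Psi\Big(\frac\delta{1-\delta}\Big).$$
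For every rate above $R^*$ there is a keyless scheme that works for every loss pattern satisfying (3). It uses no ACK and applies zero input whenever a packet is lost. Its controller needs no mode information beyond a header of fixed length in the delivered packets.

We first construct the quantizer and then prove that no scheme can do better.

### A. Update Law of the Quantizer

Fix $0<R'<R$, $K\ge1$ and an integer $L\ge1$. Consider a system
$$z_{k+1}=G_k(z_k-s_k\hat z_k),\qquad\|G_k\|,\ \|G_k^{-1}\|\le K,$$
where $\hat z_k$ is the decoded point. Suppose that, for all $k$ and all $1\le j\le n$,
$$\log\|\wedge^j(G_{k+L-1}\cdots G_k)\|\le R'(s_k+\dots+s_{k+L-1})-2. \tag{9}$$

The quantizer stores an orthogonal matrix $Q_k$ and a vector $y_k\ge0$, starting from $Q_0=I$ and $y_0=0$. For a constant $g\in(0,1)$, its range is the box
$$|(Q_k^\top z)_j|\le g^j2^{y_{k,j}},\qquad j=1,\dots,n. \tag{10}$$

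Let $j_k$ be the first index that maximizes $y_{k,j}$. The encoder divides side $j_k$ into $M$ equal intervals and sends the index of the one containing $(Q_k^\top z_k)_{j_k}$. The point $\hat z_k$ is the midpoint of that interval on axis $j_k$. If this midpoint is zero, it is moved by $2^{-R'}-1/M$ times the half-width of the side. Thus $\hat z_k\neq0$, and subtracting $\hat z_k$ reduces the bound on coordinate $j_k$ by the factor $2^{-R'}$.

For the update, factor $G_kQ_k=Q_{k+1}U_k$, with $U_k$ upper triangular with positive diagonal. Put $\zeta=1/(nL)$ and
$$y_{k+1,j}=\big(y_{k,j}+\log(U_k)_{jj}+\zeta-R's_k\mathbf 1\{j=j_k\}\big)^+. \tag{11}$$

**Lemma 3 (No saturation).** There are $g$, $Y$ and $L'$, depending only on $n,R',K,L$, with the following properties. If $|z_0|\le g^n$, then $z_k$ lies in (10) and $|z_k|\le\sqrt n\,2^Y$ for all $k$. This remains true if the quantizer restarts from $Q_k=I$, $y_k=0$ whenever the preceding $L'$ packets were lost.

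*Proof.* We first bound $y_k$, which does not depend on $g$. Fix a window of $L$ slots starting at $k$. Let $s$ be its number of deliveries, let $\bar y=\max_jy_{k,j}$, and let $a_j$ be the sum of $\log(U_l)_{jj}$ over the window.

For a nonempty index set $J$, the sum $\sum_{j\in J}a_j$ is the logarithm of a principal minor of the triangular matrix $U_{k+L-1}\cdots U_k$. By (9), it is at most $R's-2$. Therefore
$$\sum_jy_{k,j}\Big(a_j+\frac1n\Big)=\int_0^{\bar y}\sum_{j:\,y_{k,j}>t}\Big(a_j+\frac1n\Big)\,dt\le\bar y(R's-1).$$

Within the window, each coordinate of $y$ moves by at most a constant. In particular, the coordinate served in any slot is at least $\bar y-C$. Squaring (11), using $(t^+)^2\le t^2$, and summing over the window gives
$$|y_{k+L}|^2-|y_k|^2\le2\bar y(R's-1)-2R's\bar y+C=-2\bar y+C.$$
Since $\bar y\ge|y_k|/\sqrt n$, all $y_{k,j}$ are bounded by a constant $Y$.

Now choose $g$ so small that
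$$nKg2^Y\le(2^\zeta-1)2^{-R'}/K.$$
Suppose that $z_k$ lies in its box. Coordinate $j$ of $Q_{k+1}^\top z_{k+1}$ has modulus at most
$$(U_k)_{jj}\,g^j\,2^{y_{k,j}-R's_k\mathbf 1\{j=j_k\}}+nKg^{j+1}2^Y.$$
Since $(U_k)_{jj}\ge1/K$, the second term is at most $2^\zeta-1$ times the first. By (11), $z_{k+1}$ lies in the next box.

Finally, take $L'=iL$ with $4^{-i}\sqrt n\,2^Y\le g^n$. By (9) with $j=1$, after $L'$ consecutive losses we have $|z_k|\le g^n$. The argument can then start again. ∎

*Proof of sufficiency in Theorem 1.* Put $\theta=\delta/(1-\delta)$. Choose $R'<R$ and $\gamma>0$ such that $\Psi(\theta)+2n\gamma(1+\theta)<R'$. Define
$$b_k=b_*+\frac{\delta k+\bar\kappa-d_k}{1-\delta},\qquad\Gamma_k=c_0\,2^{\gamma(k+2b_k)}\Lambda^{b_k},$$
with constants $b_*\ge0$ and $c_0>0$ to be chosen. By (3), $b_k\ge b_*$. The number $b_k-b_*$ measures the longest blackout that (3) still allows. It increases by $\theta$ after a delivery and decreases by $1$ after a loss.

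Let $z_k=\Gamma_kx_k$ and $G_k=\Gamma_{k+1}F_{\sigma_k}\Gamma_k^{-1}$. The controller applies
$$v_k=-s_kF_{\sigma_k}\Gamma_k^{-1}\hat z_k,$$
so that $z_{k+1}=G_k(z_k-s_k\hat z_k)$.

Conjugation by $\Lambda^{b_k}$ multiplies block $(i,l)$ of $F_p$, for $i<l$, by $2^{-(\lambda_l-\lambda_i)b_k}$. Thus $G_k^{\pm1}$ is bounded independently of $b_*$. Moreover, the off-diagonal blocks of $G_k$ tend uniformly to zero as $b_*\to\infty$.

Consider a window of length $L$ with $s$ deliveries. Write its mode word as $w'w''$ with $|w'|=s$. The product of the block diagonal parts of the $G_k$ over the window is
$$2^{\gamma(-L+2(1+\theta)s)}\big(\Lambda^{-(L-s)}\bar F_{w''}\big)\big(\Lambda^{\theta s}\bar F_{w'}\big).$$
By (5), the first bracket has $\varphi=o(L)$. By (7), the second has $\varphi\le s\Psi(\theta)+o(L)$. Both estimates are uniform in $s\le L$. Hence, for $j\ge1$, the logarithm of the norm of the $j$th exterior power is at most $R's-\gamma L+o(L)$.

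Fix $L$ so that this is at most $R's-3$. By continuity, (9) holds once $b_*$ is large. Then choose $c_0$ so that $\|\Gamma_0\|\le g^n$. Lemma 3 gives $|x_k|\le C2^{-\gamma k}$.

It remains to check that both ends can run the update. Since $\hat z_k\ne0$, the encoder learns $s_k$ by testing whether $x_{k+1}\ne F_{\sigma_k}x_k$. Let each packet carry the current mode and the preceding $L'$ modes. On receiving a packet, the controller either restarts, as the encoder has done, or replays the at most $L'$ updates since the previous delivery or since time zero. So both ends hold the same box at every delivery. ∎

### B. Necessity

The first lemma turns loss patterns into admissible attacks.

**Lemma 4 (Realizable patterns).** Fix $\delta'<\delta$ and an integer $J$. For all large $B$, the following holds. Suppose a loss pattern has at most $J$ runs of losses, no loss before slot $B$, and $d_k\le\delta'k$ for all $k$. Then it is produced by an attack satisfying Assumption 2.

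*Proof.* Measure time in slots, and put $\nu=\tau_s/\tau_D$. The pattern has finitely many losses. Call the $i$th loss a *head* if it starts a run or if $\lfloor i\nu/\delta\rfloor>\lfloor(i-1)\nu/\delta\rfloor$. Cover a head at slot $k$, together with the $j$ non-heads that follow it, by the attack $[k,k+j+\xi)$. Take $\xi>0$ so small that these excesses add up to less than $1$.

If $i\ge1$ losses precede time $t$, then $t>B$ and $i\le\delta'(t+1)$. By time $t$, at most $i\nu/\delta+J$ attacks have started, and their duration is at most $i/(T\delta)+3$. For large $B$, these quantities are at most $\nu t$ and $t/T$. ∎

From now on, in all necessity proofs, $x_0$ is uniform on the unit ball. Fix $\vartheta\ge0$ and a scheme satisfying Definition 1 with failure probability $\varepsilon$. For a switching signal that begins with $w\in\mathcal W_N$, define coordinatewise
$$W=\lfloor\Lambda^{\vartheta N}F_wx_0\rfloor\in\mathbb Z^n.$$
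This variable takes at most $2^{C_0N}$ values, where $C_0$ depends only on the plant and $\vartheta$.

**Lemma 5 (Required information).**

(a) $H(W)\ge\varphi(\Lambda^{\vartheta N}\bar F_w)-O(1)$.

(b) Fix a loss pattern on the first $N$ slots. Suppose that an admissible attack produces this pattern followed by $\lfloor\vartheta N\rfloor+D$ further losses. Let $Z$ be the symbols delivered before slot $N$. For revealed switching, on any of the three networks,
$$H(W\mid Z,\mathcal K)\le n\varepsilon C_0N+o(N).$$
For announced switching, the same bound holds when $\vartheta=0$.

*Proof.* (a) Put $X=\Lambda^{\vartheta N}F_w$. Choose singular bases in each diagonal block of $X$, and keep the rows and columns belonging to singular values above $1$. The resulting submatrix is block triangular. Its determinant shows that $\varphi(X)\ge\varphi(\Lambda^{\vartheta N}\bar F_w)$.

The preimage of a unit cube under $X$ meets the unit ball in volume at most $C2^{-\varphi(X)}$. So every value of $W$ has probability at most $C2^{-\varphi(X)}$.

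(b) Put $\ell=\lfloor\vartheta N\rfloor$. Among all rows of the matrices $F_u$ with $u$ complete and $|u|\le\ell$, choose $n$ rows whose determinant has the largest modulus. By Cramer's rule, every row is a combination of these with coefficients of modulus at most $1$. Hence there are complete words $u_1,\dots,u_n$ of length at most $\ell$ such that
$$|v|_\ell\le n^{3/2}\max_a|F_{u_a}v|\qquad\text{for all }v. \tag{12}$$

Let $p$ be the last letter of $w$. For each $a$, consider the admissible signal that begins with $wp^Du_a$ and is constant afterwards. Because switching is revealed causally, $Z$ is the same for these $n$ signals. No packet arrives during $p^Du_a$. The state at the end of that word is therefore
$$F_{u_a}F_p^DF_wx_0+g_a(Z,\mathcal K)$$
for some function $g_a$.

With probability at least $1-n\varepsilon$, all $n$ of these vectors have norm at most $C$. Given $(Z,\mathcal K)$, any two points satisfying these $n$ inequalities differ by a vector $\Delta$ with $|F_w\Delta|_\ell\le C$, by (12) and (4). Lemma 1 then gives $|\Lambda^{\vartheta N}F_w\Delta|\le2^{o(N)}$.

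Thus $(Z,\mathcal K)$ determines a list of size $2^{o(N)}$ that contains $W$ with probability at least $1-n\varepsilon$. Fano's inequality gives the bound.

For announced switching and $\vartheta=0$, keep the signal fixed and apply the same argument to $x_N=F_wx_0+g(Z,\mathcal K)$. ∎

*Proof of necessity in Theorem 1.* Let $\vartheta<\delta/(1-\delta)$. Choose $w\in\mathcal W_N$ attaining the maximum in (7) for $\vartheta$, and lose no packet before slot $N$. Since $\vartheta/(1+\vartheta)<\delta$, Lemma 4 shows that the subsequent blackout is admissible for large $N$. By Lemma 5,
$$N\Psi(\vartheta)-O(1)\le H(W)\le NR+n\varepsilon C_0N+o(N).$$
Let $N\to\infty$, then $\varepsilon\to0$, and finally $\vartheta\to\delta/(1-\delta)$. ∎

**Remark 2.** The lower bound holds even if the controller sees every mode during an attack. The extra cost therefore does not come from asynchrony between the plant and the controller. It comes from the encoder not knowing, before the blackout, which direction will be amplified.

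## V. Quantized Control Without a Return Path

On Network ii the plant itself reports each delivery. On Network iii nothing does, and every part of the message must be protected against all attacks that the budget permits.

**Theorem 2 (Announced switching).** Let Assumptions 1 and 2 hold, and let switching be announced or the plant be non-switched.

(a) On Networks i and ii the threshold is $h/(1-\delta)$.

(b) On Network iii the threshold is $h/\rho(\delta)$.

(c) For given $\delta$ and $R>h/\rho(\delta)$, there is $\nu_0>0$ such that, if $\tau_s/\tau_D<\nu_0$, Network iii admits a keyless scheme that never fails.

Part (a) is the product law, included for comparison. Part (b) is (2).

**Theorem 3 (Revealed switching).** Let Assumptions 1 and 2 hold, with revealed switching on Network iii. Put
$$\underline R=\max_{0\le\eta\le\delta}\frac1{\rho(\eta)}\Psi\Big(\frac{\delta-\eta}{1-\delta}\Big),\qquad\overline R=\Psi\Big(\frac1{\rho(\delta)}-1\Big).$$
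No rate below $\underline R$ is sufficient, and every rate above $\overline R$ is sufficient. If $h>0$, then $\underline R>\Psi(\delta/(1-\delta))$.

Both theorems rest on one code and one entropy inequality.

### A. A Layered Code

**Lemma 6 (Delivery without feedback).** Let $0<\beta<\rho(\delta)$ and $\varepsilon>0$. Let $\omega_0,\omega_1,\dots$ be $M$-ary symbols, with $\omega_k$ known to the encoder by slot $k$. There are a keyed code without feedback and a constant $k_1$ with the following property. For every stream and every admissible attack, with probability at least $1-\varepsilon$, the receiver knows $\omega_i$ in slot $k$ whenever $i<\beta k-k_1$.

If $\tau_s/\tau_D$ is below a positive constant depending only on $\beta$ and $\delta$, there is a keyless code that always has this property.

*Proof.* For an integer $P\ge1$, put
$$\alpha=\beta^{-1/(P+1)},\qquad c_1=\frac{(1-\delta)/\beta-\alpha}{P}-(\alpha-1).$$
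As $P\to\infty$, $Pc_1$ tends to $(1-\delta)/\beta-1+\ln\beta$. This limit is positive because $\beta<\rho(\delta)$. Fix $P$ with $c_1>0$.

Let $a_j=\lceil\alpha^j\rceil$. Delay the stream by $a_{j_0}$ positions, where $j_0$ will be large. For $j\ge j_0$, *layer* $j$ consists of the positions in $[a_j,a_{j+1})$. Its length is $(\alpha-1)\alpha^j+O(1)$. Its *window* consists of the slots in $[a_{j+1},a_{j+P+1})$. By (3), the number of deliveries in this window is at least
$$(1-\delta)a_{j+P+1}-\bar\kappa-a_{j+1}=P(\alpha-1+c_1)\alpha^j-O(1). \tag{13}$$

The key gives each slot an independent uniform label modulo $P$. A slot in window $j$ serves layer $j$ if its label is $j$ modulo $P$. Each slot lies in at most $P$ consecutive windows, so it serves at most one layer. It carries the value of an independent, uniformly random $M$-ary function of the content of that layer. These functions are part of the key.

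By (13) and Hoeffding's inequality, for large $j$ the number of delivered slots serving layer $j$ exceeds the length of the layer by at least $c_1\alpha^j/2$, except with probability $e^{-c\alpha^j}$. Given this, the probability that some wrong content agrees with all received values is at most $M^{-c_1\alpha^j/2}$. Choose $j_0$ so that these probabilities sum to at most $\varepsilon$.

Position $k$ in layer $j$ is decoded by slot $a_{j+P+1}\le k/\beta+1$. So $k_1=a_{j_0}+1$ works.

For the keyless code, label slot $k$ by $k$ modulo $P$, and put $\nu=\tau_s/\tau_D<1/4$. The losses in window $j$ form at most $\nu\alpha^j/\beta+O(1)$ runs. By (13), at least
$$m=(\alpha-1+c_1-\nu/\beta)\alpha^j-O(1)$$
slots serving layer $j$ are delivered. Counting endpoints of runs shows that the number of possible loss patterns is at most
$$N_{\rm pat}=2^{H_b(2\nu)\alpha^j/\beta+o(\alpha^j)},$$
where $H_b$ is binary entropy.

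Choose codewords on the serving slots greedily. Each choice excludes the words that agree with it on the deliveries of some possible pattern. These form at most a fraction $N_{\rm pat}M^{-m}$ of all words. We therefore obtain at least $M^m/N_{\rm pat}$ codewords that no attack can confuse. This is enough for every large $j$ when $\nu+H_b(2\nu)<\beta c_1$. ∎

### B. An Entropy Inequality

**Lemma 7 (Lower bound without feedback).** Let $0<\eta<\delta$ and $0\le\vartheta<(\delta-\eta)/(1-\delta)$. For announced switching, take $\vartheta=0$. Every sufficient rate on Network iii satisfies
$$\rho(\eta)R\ge\Psi(\vartheta).$$

*Proof.* Write $\rho=\rho(\eta)$. Fix an integer $J$ and a scheme with failure probability $\varepsilon$. Divide the first $JB$ slots into $J$ blocks of length $B$. The terms $o(B)$ below refer to $B\to\infty$.

*Step 1: the switching signal.* Choose $w\in\mathcal W_{JB}$ attaining the maximum in (7) for $\vartheta$. Let $W_j$ be the variable of Lemma 5 for the prefix of $w$ of length $jB$. Put $m_0=0$ and $m_j=H(W_1,\dots,W_j)$.

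The whole word has $\varphi\ge JB\Psi(\vartheta)$. The suffix after slot $jB$ has $\varphi\le(J-j)B\Psi(\vartheta)+o(B)$. Subadditivity and Lemma 5(a) give
$$m_j\ge jB\Psi(\vartheta)-o(B). \tag{14}$$

Let $X_i$ be the symbols sent in block $i$. Since there is no return path, $X_i$ depends only on $(x_0,\mathcal K)$ and not on the attack.

*Step 2: random attacks.* For each $j\le J$, let $S_j\subset\{1,\dots,j\}$ contain each $i$ independently with probability
$$\min\{1,\rho j/i\}.$$
These sets are independent of $(x_0,\mathcal K)$. We regard $S_j$ as the set of blocks delivered before slot $jB$.

The definition of $\rho$ gives $\int_0^1(1-\rho/t)^+dt=\eta$. The integrand is nondecreasing. So the expected number of missing blocks among the first $i$ is at most $\eta i+1$, and none is missing if $i\le\rho j$.

Choose $\eta'>\eta$ with $(\eta'+\vartheta)/(1+\vartheta)<\delta$. Call $S_j$ *bad* if, for some $i\le j$, more than $\eta'i$ of the first $i$ blocks are missing. By Hoeffding's inequality and a union bound, $S_j$ is bad with probability $p_j\le Ce^{-cj}$. These constants do not depend on $J$, $B$ or $\varepsilon$.

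If $S_j$ is not bad, the first block is delivered and $d_k\le\eta'k$ for $k\le jB$. By Lemma 4, this pattern followed by $\lfloor\vartheta jB\rfloor+D$ losses is admissible for large $B$. Let $\mathbb E$ denote the average over $S_j$. Lemma 5(b) gives
$$f_j:=\mathbb E\,H(W_j\mid X_{S_j},\mathcal K)\le C_0jB(n\varepsilon+p_j)+o(B). \tag{15}$$

*Step 3: comparison of successive deadlines.* Put
$$r_j=\mathbb E\,H(X_{S_j}\mid W_1,\dots,W_j,\mathcal K),\qquad Y=(W_1,\dots,W_{j-1},\mathcal K).$$
Expanding $H(X_{S_j},W_j\mid Y)$ in both orders gives
$$\mathbb E\,H(X_{S_j}\mid Y)\ge r_j+m_j-m_{j-1}-f_j. \tag{16}$$

We bound the left-hand side from above by a form of Han's inequality. Suppose that $S'$ retains each element of a fixed set $S$ independently with probability $t$. The chain rule, and the fact that conditioning reduces entropy, give
$$\mathbb E\,H(X_{S'}\mid Y)\ge t\sum_{i\in S}H\big(X_i\mid(X_l)_{l\in S,\,l<i},Y\big)=tH(X_S\mid Y).$$

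For $j\ge2$, apply this to $S=S_j\setminus\{j\}$ with $t=(j-1)/j$. The thinned set contains each $i$ independently, with probability at most $\min\{1,\rho(j-1)/i\}$. It can therefore be coupled as a subset of $S_{j-1}$.

Block $j$ belongs to $S_j$ with probability $\rho$ and has entropy at most $RB$. Hence
$$\mathbb E\,H(X_{S_j}\mid Y)\le\frac j{j-1}\,r_{j-1}+\rho RB. \tag{17}$$
For $j=1$ the first term is absent.

Combine (16) and (17), divide by $j$, and sum over $j\le J$. The terms $r_j/j$ telescope, and $r_J\ge0$. With $\Sigma_J=\sum_{j\le J}1/j$, we obtain
$$\sum_{j=1}^J\frac{m_j-m_{j-1}}j\le\rho RB\,\Sigma_J+\sum_{j=1}^J\frac{f_j}j .$$
By summation by parts and (14), the left-hand side equals
$$\frac{m_J}J+\sum_{j<J}\frac{m_j}{j(j+1)}\ge B\Psi(\vartheta)\Sigma_J-o(B).$$
Insert (15), divide by $B$, and let $B\to\infty$. This gives
$$\big(\Psi(\vartheta)-\rho R\big)\Sigma_J\le C_0\Big(n\varepsilon J+\sum_{j\ge1}p_j\Big).$$
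Let $\varepsilon\to0$ and then $J\to\infty$. Since $\sum_jp_j$ is finite and $\Sigma_J$ diverges, $\Psi(\vartheta)\le\rho R$. ∎

### C. Proofs of Theorems 2 and 3

Write $F_{[i,k)}=F_{\sigma_{k-1}}\cdots F_{\sigma_i}$. In both proofs the encoder simulates a virtual closed loop with state $\tilde x_k$ and $\tilde x_0=x_0$.

The controller always knows $x_k-F_{[0,k)}x_0$, since this is the effect of its own inputs. Suppose that it has decoded the symbols delivered in the virtual loop before slot $i\le k$. Then it also knows $\tilde x_i-F_{[0,i)}x_0$. It can therefore choose $v_k$ so that
$$x_{k+1}=F_{[i,k+1)}\tilde x_i. \tag{18}$$

*Proof of Theorem 2.* For necessity in (b), apply Lemma 7 with $\vartheta=0$ and let $\eta\to\delta$.

For necessity in (a), take $\delta''<\delta$ and lose the last $\lfloor\delta''N\rfloor$ of the first $N$ packets. Lemmas 4 and 5, with $\vartheta=0$ and a maximizing word, give $h\le(1-\delta'')R$. Let $\delta''\to\delta$.

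For sufficiency, let $0<\beta<1$ satisfy $\beta R>h$. Choose $R'<R$ and $\gamma>0$ with $\beta R'>h+n\gamma$. Run a virtual loop with the quantizer of Lemma 3, with
$$\tilde s_k=\lfloor\beta(k+1)\rfloor-\lfloor\beta k\rfloor,\qquad\Gamma_k=c_02^{\gamma k}\Lambda^{b_*},$$
and with the control law used for Theorem 1.

Every window of length $L$ has at least $\beta L-1$ deliveries. The exterior powers of the block diagonal products have logarithmic norm at most $(h+n\gamma)L+o(L)$. So (9) holds if first $L$ and then $b_*$ are large. For small $c_0$, we obtain $|\tilde x_k|\le C2^{-\gamma k}$.

The delivered virtual symbols form a stream, of which $\lfloor\beta i\rfloor$ symbols precede slot $i$. Since switching is announced, the encoder can compute the whole stream at time zero. Suppose that, in every slot $k$, the controller knows its first $\beta k-O(1)$ symbols. It can then apply (18) with $i=(k-k_2)^+$ for a constant $k_2$, and $x_k$ decays exponentially.

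On Network iii, Lemma 6 provides these symbols for every $\beta<\rho(\delta)$. This proves (b) and (c).

On Network i, repeating each symbol until it arrives provides them for $\beta=1-\delta$. On Network ii, the controller adds $s_k2^{-k}\mathbf e_1$ to the target (18), where $\mathbf e_1$ is the first unit vector. The encoder can compute the unperturbed target, so it reads off $s_k$ and uses the same repetition rule. This proves (a). ∎

*Proof of Theorem 3.* The lower bound follows from Lemma 7 and continuity.

For the upper bound, choose $\beta<\rho(\delta)$ with $R>\Psi(1/\beta-1)$, and take $k_1$ from Lemma 6. Use the scheme of Theorem 1 designed for all loss patterns with
$$d_k\le(1-\beta)k+k_1+1. \tag{19}$$
The encoder simulates this scheme without losses and passes its symbols to the layered code. In slot $k$, the controller applies (18) with $i=\lceil\beta k-k_1\rceil^+$.

If decoding succeeds, the right-hand side of (18) is the state that the scheme of Theorem 1 would reach if exactly the packets $i,\dots,k$ were lost. That pattern satisfies (19). Hence $|x_{k+1}|\le C2^{-\gamma k}$ for all $k$, with probability at least $1-\varepsilon$.

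Finally, $\ln\rho\le\rho-1$ implies $\eta\le(1-\rho(\eta))^2$, so $1/\rho(\eta)\ge1+\sqrt\eta$. Put $\theta=\delta/(1-\delta)$. By Lemma 2(a), for small $\eta>0$,
$$\underline R\ge(1+\sqrt\eta)\big(\Psi(\theta)-C\eta\big).$$
If $h>0$, then $\Psi(\theta)>0$, and the right-hand side exceeds $\Psi(\theta)$ for small enough $\eta$. ∎

**Remark 3.** As $\delta\to0$, we have $1/\rho(\delta)=1+\sqrt{2\delta}+O(\delta)$. Also,
$$h/\rho(\delta)\le\underline R,\qquad\overline R\le h+nh\big(1/\rho(\delta)-1\big).$$
So, for $h>0$, a weak attack raises the rate by an amount of order $\delta$ when there is a return path, and of order $\sqrt\delta$ when there is none. The two bounds of Theorem 3 coincide whenever $\Psi(\vartheta)=(1+\vartheta)h$ at $\vartheta=1/\rho(\delta)-1$.

## VI. Examples

### A. A Long Dwell Time Does Not Restore the Product Law

Take $n$ modes with $A_p=a\,\mathbf e_p\mathbf e_p^\top$, $a>0$, and $B_p=I$. Put $\lambda=a\tau_s\log e$. Each mode alone has threshold $\lambda/(1-\delta)$ on Network i.

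Every nonzero vector has exponent $\lambda$, so $\Lambda=2^\lambda I$. Each $F_w$ is diagonal, with entries at least $1$ and determinant $2^{\lambda|w|}$. Hence $h=\lambda$ and $\Psi(\theta)=(1+n\theta)\lambda$. For every dwell time, Theorem 1 gives
$$R^*=\frac{h}{1-\delta}\big(1+(n-1)\delta\big).$$
By Lemma 2(a), this is the largest possible departure from the product law in dimension $n$.

### B. A Stable Eigenvalue Can Cost Bits

Consider the plant in Example B of [10]:
$$A_1=\begin{bmatrix}3.3968&1.4663\\3.0711&-3.2308\end{bmatrix},\qquad A_2=\begin{bmatrix}-0.2915&-3.4221\\-0.2891&-3.6517\end{bmatrix},$$
with invertible input matrices. The eigenvalues of $A_1$ are approximately $4.018$ and $-3.852$. Those of $A_2$ are approximately $-0.019$ and $-3.924$. The matrices have no common eigenvector, so Lemma 2(c) applies.

Let $\delta=3/4$. Mode 2 is stable, and mode 1 alone needs about $23.2$ bit/s. For revealed switching, (8) shows that every dwell time requires at least about
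$$\big[(4.018+3\cdot4.018)+(-3.852+3\cdot4.018)\big]\log e\approx35.0\text{ bit/s}.$$
The threshold tends to this value as the dwell time grows. The second term is the cost of the stable eigenvalue of $A_1$.

### C. The Value of a Return Path

For a non-switched plant, Theorem 2 gives the following thresholds in units of $h$.

| $\delta$ | 0.01 | 0.1 | 0.5 | 0.9 |
|---|---|---|---|---|
| With a return path | 1.01 | 1.11 | 2 | 10 |
| Without a return path | 1.16 | 1.70 | 5.36 | 48.9 |

The ratio of the two rows is exactly $1+\ln(1/\rho(\delta))$, which is unbounded as $\delta\to1$.

## VII. Conclusion

For noise-free controllable modes that switch at sampling instants, with free mode information, time-averaged DoS attack imposes two costs beyond the lost packets. Unannounced switching forces a reserve of precision, whose exact cost is $\Psi(\delta/(1-\delta))$. The absence of a return path forces redundancy. For non-switched plants and announced switching, with a shared key, it replaces the factor $1-\delta$ by $\rho(\delta)$.

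Two thresholds are not determined here. One is the exact rate when unannounced switching and a missing return path occur together. The other is the keyless rate without a return path at arbitrary attack frequency.
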